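# Partial Set Multicover in Hypergraphs: Tight Approximation Exponents under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $b\ge 2$ and let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices, $m$ edges and maximum edge size $l$. PARTIAL SET $b$-MULTICOVER asks for a smallest set of edges that covers at least $k$ vertices at least $b$ times each. Its best known approximation ratio is $\sqrt n$, up to logarithmic factors. We give a deterministic polynomial-time algorithm with ratio $\mathcal O(n^{\theta(b)}\log^5 n)$, where
$$\theta(b)=\frac{b-1}{3b-2}<\frac13 .$$
The algorithm allows edge costs and individual demands up to $b$, and $b$ may be part of the input. Assuming the randomized Exponential Time Hypothesis, we prove that this exponent is optimal for every fixed $b\ge2$: for no $\epsilon>0$ can the ratio $n^{\theta(b)-\epsilon}$, or the ratio $l^{1-\epsilon}$, be achieved in time polynomial in $n+m$. The hard instances have unit costs. Their number of edges and their vertex degrees may be superpolynomial in $n$.

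## 1 Introduction

Covering problems are often modified in two ways: an element has to be covered several times, or only a prescribed number of elements has to be covered. Each modification alone admits a logarithmic approximation ratio. This paper studies their combination.

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph. We write $n=|V|$ and $m=|\mathcal E|$, and we denote the maximum edge size by $l$ and the maximum vertex degree by $\Delta$. Given $k\le n$, PARTIAL SET $b$-MULTICOVER asks for a smallest set $C\subseteq\mathcal E$ such that at least $k$ vertices lie in at least $b$ edges of $C$. The case $k=n$ is SET $b$-MULTICOVER, and the case $b=1$ is partial set cover.

### 1.1 Previous Work

SET $b$-MULTICOVER can be approximated within $1+\ln l$ (see [19]) and within $\Delta-b+1$ [9]. El Ouali, Munstermann and Srivastav [6] went below the latter ratio for bounded $l$ by combining LP rounding with a repairing step. They proposed the partial problem for further study. For $b=1$ the partial problem admits the ratios $1+\ln l$ [18] and $\Delta$ (see [8]).

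Much less is known for $b\ge2$. Shi et al. [17] gave a bicriteria algorithm, which may fall short of the target $k$. Ran, Zhang, Tang and Du [15] obtained the ratio $\mathcal O(\sqrt n\log^2 n)$ for arbitrary demands. To our knowledge this is the best general bound. Ran, Shi, Tang and Zhang [14] used the hardness of densest $k$-subgraph [12] to exclude a ratio of the form $n^{1/(\log\log n)^{c}}$ under the Exponential Time Hypothesis (ETH). Recently the problem with individual demands was shown to be NP-complete even for unit intervals [20].

If the demand of each vertex equals its degree, we obtain the minimum $k$-union problem. For it, Chlamtáč, Dinitz and Makarychev [4] achieved the ratio $\mathcal O(n^{1/4+\epsilon})$. They showed that the exponent $1/4$ is optimal under an average-case conjecture on planted dense subhypergraphs. Thus, even under that conjecture, the exponent of partial multicover with arbitrary demands was only located between $1/4$ and $1/2$.

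### 1.2 Our Results

Put $\theta(b)=(b-1)/(3b-2)$. Theorem 4 gives a deterministic algorithm with ratio $\mathcal O(n^{\theta(b)}\log^5n)$ for arbitrary costs and demands at most $b$. In particular, the ratio is $\mathcal O(n^{1/3}\log^5 n)$ on every instance.

Theorem 5 shows that, under randomized ETH, the ratio $n^{\theta(b)-\epsilon}$ is impossible for every fixed $b\ge2$ and $\epsilon>0$. Under this hypothesis the optimal exponents are therefore the following.

| demand $b$ | 2 | 3 | 4 | 5 | unbounded |
|---|---|---|---|---|---|
| exponent of $n$ | 1/4 | 2/7 | 3/10 | 4/13 | 1/3 |

Two further consequences hold under the same hypothesis. First, already for $b=3$ the exponent is larger than that of minimum $k$-union. Second, the edge size plays a different role than in the full problem: the trivial ratio $l$ cannot be improved to $l^{1-\epsilon}$, even for $b=2$.

Polynomial time always means polynomial in the input length. Our hard instances may have superpolynomially many edges in terms of $n$, and their edge size grows with $n$. We claim no lower bound for constant $l$, for constant $\Delta$, or for $m=n^{\mathcal O(1)}$. The setting is analogous to that of Dinur and Manurangsi [5], who measure the hardness of constraint satisfaction over large alphabets by the number of variables.

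The algorithm builds on the minimum density subroutine of [15,17]. As in [4], it also restricts the instance to the vertices of a single edge. A potential function decides which large edges to buy beforehand, so that this restriction becomes effective.

The lower bound uses a standard polynomial encoding of 3-SAT [3,13]. It compares restrictions of polynomials to hyperplanes, as in the test of Raz and Safra [16]. The main new step is Lemma 9: for a random selection of hyperplanes, any small family of restrictions with many local agreements yields a satisfying assignment. Its proof combines dependent random choice [7] with an estimate for walks in the spirit of Janzer [11].

Section 2 collects the tools. Section 3 describes the algorithm and Sect. 4 analyzes it. Section 5 proves the lower bound, and Sect. 6 lists open questions.

## 2 Definitions and Tools

The algorithm treats the following more general problem.

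PARTIAL SET MULTICOVER: We are given a hypergraph with $n\ge2$, rational costs $c_E>0$, demands $b_v\in\{1,\dots,b\}$ and $k\in\{1,\dots,n\}$. A set $C\subseteq\mathcal E$ *satisfies* $v$ if at least $b_v$ of its edges contain $v$. Find a set $C$ of minimum cost $c(C)=\sum_{E\in C}c_E$ that satisfies at least $k$ vertices.

We denote the minimum by Opt, with $\mathrm{Opt}=\infty$ for infeasible instances. Let $H_n=1+\frac12+\dots+\frac1n$.

*Randomized ETH* implies that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. Here the passage from variables to clauses is the sparsification lemma [10]. We use only this consequence.

**Theorem 1** (see [19, Sect. 13.2.1]) *Let $x\in[0,1]^{\mathcal E}$ with $\sum_{E\ni v}x_E\ge b_v$ for all $v$. Then the greedy algorithm finds a set of edges of cost at most $H_n\sum_Ec_Ex_E$ that satisfies all vertices.*

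**Theorem 2** (Beneš [2]) *Every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ permutations, each of which changes at most one coordinate of each point. Such a factorization can be computed in time polynomial in $2^\nu$.*

**Theorem 3** (Alon [1]) *Let $G$ be a finite nonempty subset of a field and let $Z(z)=\prod_{a\in G}(z-a)$. If a polynomial $f$ in $r$ variables vanishes on $G^r$, then $f=\sum_{j=1}^rZ(x_j)Q_j$ for polynomials $Q_j$ of degree at most $\deg f$.*

Degree always means total degree. We also need two elementary facts.

**Lemma 1** *Let $y_1\ge\dots\ge y_j\ge0$ with $j\le n$ and sum $Y$. Then $iy_i\ge Y/H_n$ for some $i$.*

*Proof* Otherwise $y_i<Y/(iH_n)$ for all $i$, and summation gives $Y<Y$. □

**Lemma 2** *Let $f$ be a polynomial of degree at most $d$ on an affine space over a field with $q>d$ elements.*

(i) *If $f\neq0$, then $f$ vanishes on at most a $d/q$ fraction of the points.*

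(ii) *If $f$ vanishes on $a$ distinct hyperplanes $\{\varphi_1=0\},\dots,\{\varphi_a=0\}$, then $\varphi_1\cdots\varphi_a$ divides $f$. In particular, $f=0$ if $a>d$.*

*Proof* Part (i) is the Schwartz–Zippel lemma. By (i), the restriction of $f$ to each hyperplane in (ii) is the zero polynomial. So each of the pairwise coprime affine functions $\varphi_i$ divides $f$. □

## 3 The Algorithm

Let $b\ge 2$ and $\rho=\lceil n^{\theta(b)}\rceil$. The exponent $\theta(b)$ is chosen so that
$$(n/\rho^2)^{1-1/b}\le\rho. \tag{1}$$
The algorithm receives an estimate $B$ of Opt and deletes all edges of cost greater than $B$. It then enlarges a set $C$, which is initially empty. Edges outside $C$ are *unused*. The following quantities always refer to the current $C$.

The *residual demand* $r_v$ is the number of further edges that $v$ needs. Let $a_v$ be the total cost of the $r_v$ cheapest unused edges containing $v$. Thus $a_v=0$ if $v$ is satisfied, and we put $a_v=\infty$ if there are too few such edges. If $0<a_v<\infty$, let $\bar c_v$ be the largest cost among these $r_v$ edges. For an unused edge $E\ni v$ define
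$$g(E,v)=\frac{\min\{c_E,\bar c_v\}}{a_v}\in(0,1].$$

**Lemma 3** *Let $0<a_v<\infty$.*

(i) *Adding an unused edge $E\ni v$ to $C$ multiplies $a_v$ by $1-g(E,v)$.*

(ii) *If $S$ consists of unused edges and $C\cup S$ satisfies $v$, then $\sum_{E\in S,\,E\ni v}g(E,v)\ge1$.*

*Proof* (i) If $E$ is among the $r_v$ cheapest edges, then $a_v$ drops by $c_E\le\bar c_v$. Otherwise it drops by $\bar c_v\le c_E$.

(ii) At least $r_v$ edges of $S$ contain $v$. Let $i\le r_v$. Both $\bar c_v$ and the cost of the $i$th cheapest of these edges are at least the cost of the $i$th cheapest unused edge at $v$. Sum over $i$. □

The first half of the next proof is the minimum density approach of [15,17]. The second half shrinks a solution that satisfies more vertices than we need.

**Lemma 4** *Let $t\in\mathbb N$, and let $U\neq\emptyset$ be a set of vertices with $0<a_v<\infty$. In polynomial time we can find a set $F$ of unused edges and a number $u\in\{1,\dots,t\}$ such that $C\cup F$ satisfies at least $u$ vertices of $U$ and the following holds. If $C\cup S$ satisfies $k_0\ge1$ vertices of $U$ for some set $S$ of unused edges with $c(S)\le B$, then*
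$$\frac{c(F)}u\le\log_2 n\cdot\left(\frac{2H_n^2B}{k_0}\max\Big\{1,\frac{|U|}t\Big\}^{1-1/b}+\frac Bt\right).$$

*Proof* Solve the following linear program, in which $E$ ranges over the unused edges and $v$ over $U$. All variables are non-negative.
$$\min\sum_Ec_Ex_E\quad\text{s.t.}\quad\sum_vy_v=1,\qquad\sum_{E\ni v}z_{E,v}\ge r_vy_v,\qquad z_{E,v}\le x_E,\quad z_{E,v}\le y_v .$$
It is feasible because the $a_v$ are finite. The indicator vectors of $S$, of the $k_0$ satisfied vertices and of their incidences, divided by $k_0$, form a solution. Hence the optimum is at most $B/k_0$.

Apply Lemma 1 to an optimal solution. It gives a set $U'$ of $j$ vertices with $y_v\ge1/(jH_n)$ for all $v\in U'$. Put $x'_E=\min\{1,jH_nx_E\}$. For $v\in U'$ we have $x'_E\ge z_{E,v}/y_v$, so $\sum_{E\ni v}x'_E\ge r_v$. By Theorem 1 we find $F_0$ such that $C\cup F_0$ satisfies $U'$ and
$$c(F_0)\le jH_n^2B/k_0 .$$

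If $j\le t$, return $F=F_0$ and $u=j$. If $j>t$ and $b\ge\log_2n$, return $F=F_0$ and $u=t$. The bound then holds because $(j/t)^{1/b}\le2$.

Finally let $j>t$ and $b<\log_2n$. Put $h=\lfloor(j/t)^{1/b}\rfloor\ge\frac12(j/t)^{1/b}$. Distribute the edges of $F_0$ over $h$ groups, always adding the next edge to a currently cheapest group. Each group costs at most $c(F_0)/h+B$.

Every vertex of $U'$ is satisfied by $C$ together with some $b$-tuple of groups. There are $h^b\le j/t$ tuples, so one of them serves at least $t$ vertices. We find it by enumeration and return its union $F$ with $u=t$. Then
$$\frac{c(F)}t\le b\left(\frac{2H_n^2B}{k_0}\Big(\frac jt\Big)^{1-1/b}+\frac Bt\right).$$
Since $j\le|U|$, the lemma follows. □

---

**Algorithm 1: PARTIAL SET MULTICOVER**

**Input:** An instance and a number $B>0$.

**Output:** A set $C$ satisfying at least $k$ vertices, or failure.

1. Delete all edges of cost greater than $B$ and set $C:=\emptyset$.
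2. While $C$ satisfies fewer than $k$ vertices, run a *phase*. At its start, let $t$ be $k$ minus the number of satisfied vertices, let $\alpha=\rho B/t$, and let $V'$ be the set of unsatisfied vertices with $a_v\le B$. These stay fixed during the phase. A vertex of $V'$ is *cheap* if currently $a_v\le\alpha$, and *open* otherwise. Repeatedly execute the first applicable step:

   (a) (Repairing) If at least $t/2$ vertices are cheap, choose $\lceil t/2\rceil$ of them. For each chosen $v$ add its $r_v$ cheapest unused edges to $C$. End the phase.

   (b) (Large edge) If an unused edge $E$ has $\sum_{v\in E,\ v\text{ open}}g(E,v)\ge nc_E/(\rho B)$, add it to $C$.

   (c) (Dense family) If no vertex is open, report failure. Otherwise apply Lemma 4 to the set of all open vertices and to every nonempty set
   $$U(E,\gamma)=\{v\in E: v\text{ is open and }g(E,v)\ge\gamma\},\qquad E\text{ unused},\ \gamma>0 .$$
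   Add to $C$ the returned set $F$ with the smallest quotient $c(F)/u$.
3. Return $C$.

---

Each edge gives at most $n$ different sets $U(E,\gamma)$. Steps (b) and (c) add at least one edge, and every phase at least halves $t$. Hence there are at most $1+\log_2n$ phases and the running time is polynomial.

## 4 The Analysis

In the next lemma, the set of all open vertices handles large $t$. For small $t$ we use a subset of one edge of an optimal solution. This subset is small because step (b) does not apply.

**Lemma 5** *Let $B\ge\mathrm{Opt}$. Whenever step (c) is executed, it does not fail, and it selects a pair $(F,u)$ with*
$$c(F)/u\le5H_n^3\log_2n\cdot\rho B/t .$$

*Proof* Let $S$ be the set of unused edges of an optimal solution, so $c(S)\le B$. This solution satisfies at least $t$ vertices that were unsatisfied at the start of the phase, and all of them lie in $V'$. Fewer than $t/2$ vertices are cheap. So the set $K$ of open vertices satisfied by $C\cup S$ has size at least $t/2$, and the step does not fail.

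*Case 1: $t\ge\rho^2$.* Let $U$ be the set of all open vertices. Then $k_0\ge t/2$, and $\max\{1,|U|/t\}^{1-1/b}\le\rho$ by (1). Lemma 4 gives the assertion.

*Case 2: $t<\rho^2$.* By Lemma 3(ii), $\sum_{E\in S}\sum_{v\in K\cap E}g(E,v)\ge t/2$. Hence some $E\in S$ has
$$\sum_{v\in K\cap E}g(E,v)\ge\frac{tc_E}{2B}.$$
By Lemma 1 there is a vertex $v_0\in K\cap E$ such that $\gamma=g(E,v_0)$ and $U=U(E,\gamma)$ satisfy $\gamma|K\cap U|\ge tc_E/(2BH_n)$. Since step (b) does not apply, $\gamma|U|\le nc_E/(\rho B)$. With $\sigma=\gamma B/c_E$ these bounds read
$$k_0=|K\cap U|\ge\frac t{2\sigma H_n},\qquad|U|\le\frac n{\rho\sigma}. \tag{2}$$

As $v_0$ is open, we have $\alpha<a_{v_0}\le B$. This gives $t/\rho=B/\alpha>1$ and
$$\sigma\le B/a_{v_0}<t/\rho<\rho .$$
Using (1), (2) and $b\ge2$ we obtain
$$\sigma\Big(\frac{|U|}t\Big)^{1-1/b}\le\sigma^{1/b}\Big(\frac n{\rho^2}\Big)^{1-1/b}\Big(\frac\rho t\Big)^{1-1/b}\le\rho\Big(\frac\rho t\Big)^{1-2/b}\le\rho .$$
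Therefore $\sigma\max\{1,|U|/t\}^{1-1/b}\le\rho$. By Lemma 4 and (2), the quotient for $U$ is at most $\log_2n\cdot(4H_n^3\rho+1)B/t$. □

**Theorem 4** *Feasible instances of PARTIAL SET MULTICOVER with demands at most $b$, where $b\ge2$, can be approximated in deterministic polynomial time within*
$$\mathcal O\big(n^{(b-1)/(3b-2)}\log^5n\big).$$
*Neither the implied constant nor the degree of the running time depends on $b$.*

*Proof* Run Algorithm 1 for all $B=2^i\min_Ec_E\le2c(\mathcal E)$ with $i\ge0$, and keep the cheapest output. One run has $\mathrm{Opt}\le B<2\,\mathrm{Opt}$. We bound the cost of a phase of this run.

Step (a) costs at most $t\alpha=\rho B$.

For step (b) consider the potential
$$\sum_{v\text{ open}}\big(1+\ln(a_v/\alpha)\big).$$
It is non-negative, and it starts at no more than $n(1+\ln n)$ because $a_v/\alpha\le t/\rho\le n$. By Lemma 3(i) it never increases during the phase.

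When $E$ is added, the term of each open vertex $v\in E$ drops by at least $g(E,v)$. Indeed, it drops by $-\ln(1-g(E,v))$ if $v$ stays open, and by at least $1$ otherwise. So step (b) lowers the potential by at least $nc_E/(\rho B)$. All its executions together cost at most $\rho B(1+\ln n)$.

An execution of step (c) turns at least $u$ open vertices into satisfied, hence cheap, vertices. Before the last execution fewer than $t/2$ vertices are cheap, and always $u\le t$. So the numbers $u$ sum to at most $3t/2$. By Lemma 5, step (c) costs $\mathcal O(\rho B\log^4n)$ in total.

Summing over at most $1+\log_2n$ phases proves the theorem. □

The ratio $l$ is easy to obtain. For $C=\emptyset$, satisfy the $k$ vertices with the smallest $a_v$ by their cheapest edges. If $S$ is optimal and satisfies the set $K$, this costs at most $\sum_{v\in K}a_v\le\sum_{E\in S}|E|c_E\le l\cdot\mathrm{Opt}$.

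## 5 The Lower Bound

The auxiliary notation of Sects. 3 and 4 is no longer in force. Fix $b\ge2$ and a rational $\epsilon\in(0,1/4)$, and define the constants
$$\kappa=\lceil24/\epsilon\rceil,\qquad R=b\,4^\kappa,\qquad r=R+2 .$$
Let $\Psi$ be a formula with $N$ clauses of three literals each. We assume that $N$ is large, and implied constants may depend on $b$ and $\epsilon$. We choose the following parameters:

- $p$ is the least prime with $p\ge N^{10/\epsilon}$, and $s=bp$ and $D=p^\epsilon$;
- $q$ is the least power of two with $q\ge s^{R+1}$, and $\mathbb F$ is the field of order $q$;
- $g$ is the least power of two with $g^r\ge4N$, and $d=4rg$.

Thus $p$, $s$ and $q$ are polynomial in $N$, while $d=\mathcal O(N^{1/r})$ and $4d<q$.

### 5.1 Encoding the Formula

Let $G\subseteq\mathbb F$ be an $\mathbb F_2$-subspace of size $g$, and let $Z$ be as in Theorem 3. The set $\Lambda=G^r$ is an $\mathbb F_2$-space with a basis $w_1,\dots,w_\nu$, where $\nu=\mathcal O(\log N)$. Put $W=\{0,w_1,\dots,w_\nu\}$ and $L=2\nu-1$.

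Give each clause its own coset of the span of $w_1,w_2$, and choose a representative $x$ of that coset. Place the three literals at $x$, $x+w_1$ and $x+w_2$. Let $\beta(x')\in\{0,1\}$ be the value that makes the literal at $x'$ true.

Let $\pi$ be a permutation of $\Lambda$ that cyclically permutes the occurrences of each variable and fixes all other points. By Theorem 2, $\pi=\pi_L\circ\dots\circ\pi_1$ for permutations with $\pi_c(x)\in x+W$.

Consider unknown functions $y_0,\dots,y_{L-1}:\Lambda\to\mathbb F$, write $y_L=y_0$, and impose
$$\begin{aligned}y_c(\pi_c(x))-y_{c-1}(x)&=0&&(x\in\Lambda,\ 1\le c\le L),\\ \prod_{w\in\{0,w_1,w_2\}}\big(y_0(x+w)-\beta(x+w)\big)&=0&&(x\text{ the representative of a clause}).\end{aligned}\tag{3}$$
A function $y_0$ extends to a solution of the first line exactly if $y_0\circ\pi=y_0$. This means that it gives all occurrences of a variable the same value. So (3) is solvable if and only if $\Psi$ is satisfiable; values outside $\{0,1\}$ can be replaced arbitrarily.

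Add the equation $0=0$ at all points that do not represent a clause. Then (3) consists of $L+1$ equations
$$\Phi_c\big(x,(y(x+w))_{w\in W}\big)=0\qquad(0\le c\le L)$$
for each $x\in\Lambda$, where $y=(y_0,\dots,y_{L-1})$. Here $\Phi_c$ has degree at most $3$ in the unknowns, and its coefficients are functions of $x\in\Lambda$. We interpolate these coefficients by polynomials on $\mathbb F^r$ of degree less than $rg$.

We now consider maps $P=(Y,Q)$ from $\mathbb F^r$ to $\Sigma=\mathbb F^L\times\mathbb F^{(L+1)r}$. Such a map has *degree at most $d$* if all its coordinates are polynomials of degree at most $d$. It *passes at* $x\in\mathbb F^r$ if
$$\Phi_c\big(x,(Y(x+w))_{w\in W}\big)=\sum_{j=1}^rZ(x_j)Q_{c,j}(x)\qquad(0\le c\le L).\tag{4}$$
This condition depends only on the values of $P$ on $x+W$.

**Lemma 6**

(i) *If $\Psi$ is satisfiable, then some map of degree at most $d$ passes at every point.*

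(ii) *If a map of degree at most $d$ passes at all points of $4d+1$ distinct hyperplanes, then $\Psi$ is satisfiable.*

*Proof* (i) Interpolate a solution of (3) by polynomials $Y$ of degree less than $rg$. The left side of (4) then has degree at most $4rg=d$ and vanishes on $\Lambda$. Theorem 3 provides $Q$.

(ii) The difference of the two sides of (4) has degree at most $rg+3d\le4d$. By Lemma 2(ii) it is zero. The right side vanishes on $\Lambda$, so the restriction of $Y$ to $\Lambda$ solves (3). □

### 5.2 Labels and Views

Let $I=\{1,\dots,b\}\times\mathbb Z_p$ be a set of $s$ *indices*. The *blocks* are the $p^2$ sets
$$\{(a,\,z+az'):1\le a\le b\},\qquad z,z'\in\mathbb Z_p .$$
Each block has $b$ indices and each index lies in $p$ blocks. Two distinct indices lie in at most one common block.

For each $i\in I$ choose independently a uniformly random affine function $\varphi_i:\mathbb F^r\to\mathbb F$. Put
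$$A_i=\{x:\varphi_i(x)=0\},\qquad X_i=A_i+W,\qquad X_J=\bigcap_{i\in J}X_i\quad(J\subseteq I).$$
If $\varphi_i$ is not constant, then $X_i$ is a union of at most $\nu+1$ parallel hyperplanes $A_i+w$. In that case a *label with index $i$* is a map $\sigma:X_i\to\Sigma$ that has degree at most $d$ on each of these hyperplanes and passes at every point of $A_i$. If $\varphi_i$ is constant, there are no labels with index $i$. The index is regarded as part of the label.

A label is described by its index and $\mathcal O(\nu^2(d+1)^{r-1})$ field elements. Hence the number of labels, and the time needed to list them, is
$$2^{\mathcal O(N^{1-1/r}\log^3N)}=2^{o(N)}.\tag{5}$$
In particular there are fewer than $2^N$ labels.

A label $\sigma$ with index $i$ has $p$ *views*: the pairs $(T,\sigma|_{X_T})$, where $T$ is a block containing $i$. Labels $\sigma,\tau$ with indices $i,i'$ are *compatible* if they agree on $X_i\cap X_{i'}$. We allow $i=i'$, in which case compatible labels are equal.

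**Lemma 7** *With probability $1-o(1)$ the following two properties hold.*

(G1) *The linear parts of any three of the $\varphi_i$ are linearly independent.*

(G2) *For incompatible labels $\sigma,\tau$ with indices $i,i'$, there are no $N$ pairwise disjoint nonempty sets $J\subseteq I\setminus\{i,i'\}$ of size at most $R$ such that $\sigma$ and $\tau$ agree on $X_i\cap X_{i'}\cap X_J$ for each of them.*

*Proof* If $a\le a'$, then $a$ random linear forms on a space of dimension $a'$ are dependent with probability at most $\sum_{j\ge1}q^{-j}\le2/q$. So (G1) fails with probability at most $2s^3/q=o(1)$.

For (G2), fix $i,i'$ and condition on $\varphi_i,\varphi_{i'}$. This determines the labels with these indices. Let $\sigma,\tau$ be incompatible. They differ at a point of an affine subspace $A$ that is the intersection of a hyperplane of $X_i$ and a hyperplane of $X_{i'}$. We have $\dim A\ge r-2=R$. Some coordinate $f$ of $\sigma-\tau$ is a nonzero polynomial of degree at most $d$ on $A$.

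Fix a set $J$ as in (G2). With probability at least $1-2/q$, the linear parts of the $\varphi_h$, $h\in J$, are independent on the direction space of $A$. Condition on such linear parts. The constant terms are still uniform, so $A\cap\bigcap_{h\in J}A_h$ is a uniformly random class of a partition of $A$ into classes of equal size. By Lemma 2(i), $f$ vanishes identically on at most a $d/q$ fraction of the classes.

Hence $\sigma$ and $\tau$ agree on $X_i\cap X_{i'}\cap X_J$ with probability at most $(d+2)/q$. For disjoint sets $J$ these events are independent, and there are at most $s^R$ choices for each $J$. So (G2) fails with probability at most
$$s^2\,4^N\Big(\frac{s^R(d+2)}q\Big)^N\le s^2\Big(\frac{4(d+2)}s\Big)^N=o(1).\qquad\square$$

**Lemma 8** *Assume (G1). If there are $5d+2$ distinct, pairwise compatible labels, then $\Psi$ is satisfiable.*

*Proof* The labels have distinct indices. We rename these indices $1,\dots,5d+2$ and call the labels $\sigma_1,\dots,\sigma_{5d+2}$. By (G1), any hyperplane parallel to $A_i$ meets the $A_h$ with $h\ne i$ in distinct hyperplanes of itself.

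We first construct a map $P$ of degree at most $d$ that agrees with $\sigma_i$ on $A_i$ for all $i\le d+1$. Start with $P=0$. Suppose that $P$ has this property for all $i\le a$, where $0\le a\le d$.

On $A_{a+1}$ the map $\sigma_{a+1}-P$ has degree at most $d$. By compatibility it vanishes on the intersections with $A_1,\dots,A_a$. By Lemma 2(ii) it equals $\varphi_1\cdots\varphi_aP'$ on $A_{a+1}$, where $P'$ has degree at most $d-a$. Extend $P'$ to $\mathbb F^r$ without raising its degree, and replace $P$ by $P+\varphi_1\cdots\varphi_aP'$. This completes the inductive step.

Now let $i>d+1$. On each hyperplane of $X_i$, the map $\sigma_i-P$ vanishes on the $d+1$ intersections with $A_1,\dots,A_{d+1}$. By Lemma 2(ii), $\sigma_i=P$ on all of $X_i$. So $P$ passes at every point of $A_i$. There are $4d+1$ such indices, and Lemma 6(ii) applies. □

### 5.3 Small Families Share Few Views

A view is *shared* in a family $\mathcal F$ of labels if it belongs to at least two members of $\mathcal F$.

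**Lemma 9** *Assume (G1) and (G2), and let $\Psi$ be unsatisfiable. Then every family $\mathcal F$ of at most $p^2$ labels has at most $D|\mathcal F|$ shared views.*

*Proof* Suppose not. Repeatedly remove a label that has fewer than $D$ shared views in the current family. Each removal destroys fewer than $D$ shared views, so the process stops at a nonempty family. We call it $\mathcal F$ again. The number $\deg\sigma$ of shared views of each $\sigma\in\mathcal F$ now lies between $D$ and $p$.

Define a random walk on $\mathcal F$. From $\sigma$, choose one of its shared views uniformly, and move to a uniformly chosen *other* member of $\mathcal F$ with this view. We say that the step *uses* the block of the view. Let $\Pi^j(\sigma,\tau)$ be the $j$-step transition probability, and let $\mu(\sigma)=\deg\sigma/\sum_\tau\deg\tau$.

Suppose that a view belongs to exactly $z\ge2$ members, among them $\sigma\ne\tau$. The probability of moving from $\sigma$ to $\tau$ through this view is $1/((z-1)\deg\sigma)$. So the walk, including the views that it uses, is reversible with respect to $\mu$. Put
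$$K_j(\sigma,\tau)=\frac{\Pi^j(\sigma,\tau)}{\mu(\tau)},\qquad M_j=\max_{\sigma,\tau}K_j(\sigma,\tau).$$
The kernel $K_j$ is symmetric, and
$$K_{2j}(\sigma,\tau)=\sum_\xi\mu(\xi)K_j(\sigma,\xi)K_j(\tau,\xi).\tag{6}$$

Each entry of $K_{j+1}$ is an average of entries of $K_j$. Moreover $\sum_\tau\mu(\tau)K_j(\sigma,\tau)=1$ and $\mu(\tau)\ge p^{-3}$. Hence
$$p^3\ge M_1\ge M_2\ge\dots\ge1 .$$
Consequently there is $j\in\{1,4,\dots,4^{\kappa-1}\}$ with $M_j\le\lambda M_{4j}$, where $\lambda=p^{3/\kappa}$. Fix this $j$, and put $M=M_{4j}$ and $\eta=2jNR/D$.

**Claim 1** *If $\sigma,\tau\in\mathcal F$ are incompatible, then $K_{2j}(\sigma,\tau)\le\eta\lambda M$. Moreover $\Pi^{2j}(\sigma,\sigma)\le N/D$ for every $\sigma\in\mathcal F$.*

*Proof of Claim 1* Let $i,i'$ be the indices of $\sigma,\tau$. Consider a walk of $2j$ steps from $\sigma$ to $\tau$. Let $J$ be the union of the blocks that it uses, with $i$ and $i'$ removed. Then $|J|\le2jb\le R$.

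Consecutive labels agree on $X_T$, where $T$ is the block used between them. Hence $\sigma$ and $\tau$ agree on $X_i\cap X_{i'}\cap X_J$. As they are incompatible, $J\neq\emptyset$.

Take a maximal pairwise disjoint collection of the sets $J$ arising from such walks, and let $J^*$ be its union. By (G2), $|J^*|\le NR$. Also $i,i'\notin J^*$, and every such walk uses a block that meets $J^*$.

Start the random walk at $\sigma$. Until it uses a block meeting $J^*$, the index of its current label lies outside $J^*$. At most $|J^*|$ blocks through that index meet $J^*$, and each carries one view of the current label. So the walk uses a block meeting $J^*$ within $j$ steps with probability at most $jNR/D=\eta/2$.

Whatever happens in the first $j$ steps, the next $j$ steps end at $\tau$ with probability at most $M_j\mu(\tau)$. Thus the walks that meet $J^*$ in their first half contribute at most $\eta M_j/2$ to $K_{2j}(\sigma,\tau)$. By reversibility, the same bound holds for the second half. This proves the first assertion.

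Labels with different indices have at most one common view. Distinct labels with the same index $i$ are incompatible, and the sets $T\setminus\{i\}$ for blocks $T\ni i$ are pairwise disjoint. By (G2) such labels have fewer than $N$ common views. So all one-step transition probabilities are at most $N/D$, which implies the second assertion. □

**Claim 2** *There is $\mathcal A\subseteq\mathcal F$ with $\mu(\mathcal A)\le2/M$ and*
$$\sum_\xi\mu(\xi)\,\Pi^j(\xi,\mathcal A)^2\ge\frac1{4\lambda^3M}.$$

*Proof of Claim 2* By (6), applied with $2j$ in place of $j$, and the Cauchy–Schwarz inequality, $K_{4j}$ attains its maximum on the diagonal. Choose $\zeta$ with $K_{4j}(\zeta,\zeta)=M$, and let
$$\mathcal A=\{\sigma:K_{2j}(\zeta,\sigma)\ge M/2\}.$$
Since $\sum_\sigma\mu(\sigma)K_{2j}(\zeta,\sigma)=1$, we have $\mu(\mathcal A)\le2/M$. Further,
$$M=\sum_\sigma\Pi^{2j}(\zeta,\sigma)K_{2j}(\zeta,\sigma)\le\frac M2+\lambda M\,\Pi^{2j}(\zeta,\mathcal A),$$
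so $\Pi^{2j}(\zeta,\mathcal A)\ge1/(2\lambda)$. By the Cauchy–Schwarz inequality and (6),
$$\frac1{4\lambda^2}\le\Big(\sum_\xi\mu(\xi)K_j(\zeta,\xi)\Pi^j(\xi,\mathcal A)\Big)^2\le K_{2j}(\zeta,\zeta)\sum_\xi\mu(\xi)\Pi^j(\xi,\mathcal A)^2 .$$
The claim follows from $K_{2j}(\zeta,\zeta)\le\lambda M$. □

Call $(\sigma,\tau)\in\mathcal A^2$ *bad* if the two labels are equal or incompatible. By (6) and Claim 1,
$$\begin{aligned}\sum_\xi\mu(\xi)\sum_{(\sigma,\tau)\text{ bad}}\Pi^j(\xi,\sigma)\Pi^j(\xi,\tau)&=\sum_{(\sigma,\tau)\text{ bad}}\mu(\sigma)\mu(\tau)K_{2j}(\sigma,\tau)\\&\le\mu(\mathcal A)^2\eta\lambda M+\mu(\mathcal A)\frac ND\ \le\ \frac{5\eta\lambda}M .\end{aligned}$$
Comparing this with Claim 2, we find a label $\xi$ with $\Pi^j(\xi,\mathcal A)>0$ and the following property. Two independent samples from $\Pi^j(\xi,\cdot)$, each conditioned on lying in $\mathcal A$, form a bad pair with probability at most
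$$20\eta\lambda^4=\mathcal O\big(Np^{-\epsilon+12/\kappa}\big)=\mathcal O\big(Np^{-\epsilon/2}\big)=\mathcal O(N^{-4}).$$

Take $5d+2\le N$ independent samples of this kind. By the union bound, with positive probability no two of them form a bad pair. They are then distinct and pairwise compatible. By Lemma 8, $\Psi$ is satisfiable, a contradiction. □

### 5.4 The Hypergraph

The labels will be the edges. There are too many views to use them as vertices, so we map them at random to a small vertex set. The size of this set is what produces the exponent $\theta(b)$.

**Theorem 5** *Let $b\ge2$ and $\epsilon>0$ be fixed, and assume randomized ETH. Then no deterministic or bounded-error randomized algorithm with running time polynomial in $n+m$ approximates PARTIAL SET $b$-MULTICOVER within*
$$n^{(b-1)/(3b-2)-\epsilon}.$$
*The same holds for the ratio $l^{1-\epsilon}$. Both statements concern unit costs and uniform demand $b$, with no restriction on $m$, $l$ or $\Delta$.*

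*Proof* It suffices to treat rational $\epsilon\in(0,1/4)$. Carry out the construction above and put
$$n=\big\lceil p^{(3b-2)/(b-1)}\big\rceil,\qquad k=\lceil p^2/2\rceil,\qquad t=\lfloor p^{2-\epsilon}/8\rfloor .$$
Let $V=\{1,\dots,n\}$. Assign to every view $\omega$, independently and uniformly, a vertex $\chi(\omega)\in V$. Let $\mathcal E$ consist of the sets
$$E_\sigma=\{\chi(\omega):\omega\text{ is a view of }\sigma\},$$
where $\sigma$ ranges over all labels. Then $l\le p$ and $n\ge p^3$. By (5) the hypergraph is constructed in time $2^{o(N)}$. By Lemma 7 we may fix functions $\varphi_i$ satisfying (G1) and (G2). The remaining probabilities refer to $\chi$.

**Claim 3** *If $\Psi$ is satisfiable, then $\mathrm{Opt}\le bp$ with probability $1-o(1)$.*

*Proof of Claim 3* Let $P$ be given by Lemma 6(i). Its restrictions to the sets $X_i$ are $bp$ labels. Each of the $p^2$ views $(T,P|_{X_T})$ belongs to $b$ of these labels.

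The expected number of pairs of these views with the same image under $\chi$ is at most $p^4/n\le p$. By Markov's inequality, they have at least $k$ distinct images with probability $1-o(1)$.

Two of our labels have at most one common view, so they give the same edge with probability at most $(p/n)^{p-1}$. Hence the $bp$ edges are distinct with probability $1-o(1)$. They then cover each of the images at least $b$ times. □

**Claim 4** *If $\Psi$ is unsatisfiable, then $\mathrm{Opt}>t$ with probability $1-o(1)$.*

*Proof of Claim 4* Fix a family $\mathcal F$ of at most $t$ labels. Suppose that a vertex lies in $E_\sigma$ for $b$ different labels $\sigma\in\mathcal F$. Then it is the image of a shared view of $\mathcal F$, or it is the image of $b$ distinct views of members of $\mathcal F$. By Lemma 9 there are at most $Dt\le p^2/8$ vertices of the first kind.

The members of $\mathcal F$ have at most $tp$ views, and
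$$n\Big(\frac{tp}n\Big)^b=\frac{(tp)^b}{n^{b-1}}\le\frac{p^{(3-\epsilon)b}}{p^{3b-2}}=p^{2-\epsilon b}.$$
Let $y=\lceil p^2/4\rceil$. If there are $y$ vertices of the second kind, then there are $y$ disjoint $b$-sets of views that are mapped to these vertices. The probability of this event is at most
$$\binom ny\Big(\frac{tp}n\Big)^{by}\le\Big(\frac{e\,p^{2-\epsilon b}}y\Big)^y\le2^{-y}.$$

There are at most $2^{Nt}$ families $\mathcal F$, and $Nt=o(p^2)$ because $N\le p^{\epsilon/10}$. So with probability $1-o(1)$ every such family has fewer than $y$ vertices of the second kind. In that case any $t$ or fewer edges satisfy at most $p^2/8+p^2/4<k$ vertices. □

Since $n\le2p^{1/\theta(b)}$ and $\epsilon<\theta(b)<1/3$, we have $n^{\theta(b)-\epsilon}\le2p^{1-3\epsilon}$. Also $l^{1-2\epsilon}\le p^{1-2\epsilon}$. For large $N$ both quantities are smaller than $t/(bp)$.

Suppose that an algorithm achieves one of these two ratios. Reject $\Psi$ if the constructed instance is infeasible. Otherwise run the algorithm, and accept exactly if it returns a feasible solution with at most $t$ edges. By Claims 3 and 4, this decides $\Psi$ with bounded error in time $2^{o(N)}$, contrary to randomized ETH. As $\epsilon$ can be chosen arbitrarily small, both statements follow. □

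Since $\theta(b)\to1/3$ as $b\to\infty$, Theorem 5 also excludes the ratio $n^{1/3-\epsilon}$ under randomized ETH when $b$ is part of the input.

## 6 Future Work

The main question left open is the best ratio when $m$ is polynomial in $n$, and in particular when $\Delta$ is constant. The case $\Delta=b=2$ is the problem of finding a smallest subgraph with $k$ edges, and our reduction says nothing about it. It would also be interesting to replace the random choices in Sect. 5 by explicit ones, so that deterministic ETH suffices. Finally, we have not optimized the logarithmic factors in Theorem 4.
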